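# Tail-greedy bottom-up approximation of networks can need linearly many levels, with consequences for denoising

Claude

*Autonomous unpublished manuscript*

*Abstract*—The tail-greedy unbalanced Haar (TGUH) transform of Kang et al. is stated to finish in $O(\log N)$ levels on a connected network with $N$ nodes, and to denoise signals with $K$ jumps at the rate $K\log^2N/N$. We show that both statements fail on a broad class of bounded-degree graphs. Consider any connected bounded-degree graph with a perfect matching, and let the merging fraction $\rho$ be sufficiently small in terms of the degree. After an initial coarsening into clusters of bounded size, suitable edge weights make the transform follow *any* merging schedule that its rules permit. If the graph also has superlinear volume growth, as planar grids and expanders do, some weights force $\Omega(N)$ levels and make thresholding inconsistent for bounded $K$. We obtain the same conclusions for an unweighted chain of cliques when $\rho\le0.02$, and for weighted grids at every $\rho$. Restricting the candidate merges restores the stated rate when $\rho\le1/(8\Delta)$, where $\Delta$ is the maximum degree.

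## I. INTRODUCTION

A Haar basis on a network can be built by repeatedly merging linked clusters of nodes. Its usefulness depends on the depth of the resulting hierarchy, since a single jump in a signal can affect one coefficient at every level. Does merging many pairs at once keep the hierarchy shallow? If not always, is it enough that the network has small degrees, or is a lattice, or is well connected?

We study these questions for the TGUH transform of Kang, Fryzlewicz, Chu, Kramer and Kolaczyk [7]. Their bounds on running time and risk [7, Theorem III.1] rest on the assertion that each level removes a fraction $\rho$ of the clusters. A star, which allows only one merge per level, shows that some hypothesis is missing. One would expect bounded degree to supply it, because every connected graph of bounded degree has a hierarchy of logarithmic depth.

Our contribution is to show that it does not. The main result is a simulation theorem: for small $\rho$, on any bounded-degree graph with a perfect matching, the criterion by which the TGUH ranks merges can imitate any other criterion above a bounded scale. From it we derive a linear lower bound on the depth for all such graphs with superlinear volume growth. This order is the largest possible, as there are never more than $N-1$ levels.

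### A. Related work

Tail-greedy merging originates with Fryzlewicz [3]. There the graph is a path and remains a path under contraction, so our lower bounds do not apply. Haar bases on networks are also studied by Gavish, Nadler and Coifman [4], who assume a balanced hierarchy, and by Singh, Nowak and Calderbank [12], who learn one by agglomeration.

Sharpnack, Krishnamurthy and Singh [11] build a basis from a spanning tree of maximum degree $\Delta$, in which a signal with $K$ jumps has $O(K\log\Delta\log N)$ nonzero coefficients. Other estimators for such signals are analysed in [2], [8]. The failure that we exhibit is therefore due to the transform, and not to the estimation problem.

It is known that coarsening by matchings stalls near vertices of large degree [1]. The *smallest* possible number of levels is studied under the name of edge ranking [6], [9]. The TGUH criterion is Ward's [14], applied to columns of the adjacency matrix. The lower bounds for Ward's method in [5] concern clustering cost rather than depth. We know of no earlier superlogarithmic depth bound for the TGUH on graphs of bounded degree. Our schedules borrow the rake and compress operations of Miller and Reif [10], and the comparison of children by subtree size from [13].

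Section II states the results on depth, and Section III their consequences for denoising. Section IV gives two explicit examples. Section V discusses what remains open, and Section VI contains the proofs.

## II. DEPTH OF THE TGUH OF NETWORKS

Let $G$ be a connected graph on $N$ vertices, without loops. Its weighted adjacency matrix $W$ is symmetric and is positive exactly on the edges. The transform maintains a partition into connected *clusters*, starting from singletons. A *candidate* is a pair of clusters $A,B$ joined by an edge. With $a=|A|$ and $b=|B|$, its wavelet is

$$\psi=\sqrt{\frac{ab}{a+b}}\left(\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{b}\right).$$

The detail vector of [7] is an orthogonal image of $W\psi$. Its squared norm, which we call the *cost*, is therefore

$$\|W\psi\|^2=\frac{b\,q_A+a\,q_B-2\langle W\mathbf 1_A,W\mathbf 1_B\rangle}{a+b},\qquad q_A=\frac{\|W\mathbf 1_A\|^2}{a}.\tag{1}$$

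At a level with $n$ clusters, the algorithm scans the candidates by increasing cost. It merges each candidate that is *available*, meaning that neither cluster has been merged at this level. It stops after $\lceil\rho n\rceil$ merges, the *quota*, or at the end of the list. Throughout, $\rho$ is fixed, and our results hold however ties are broken.

We write $L$ for the number of levels. The *height* $H$ is the largest number of wavelets whose supports share a vertex, so $H\le L$.

A *$\rho$-schedule* is any sequence of levels ending in a single cluster, in which each level merges a set of disjoint candidates that either has the size of the quota, or is smaller and maximal. These are the runs obtained when costs are replaced by arbitrary rankings.

**Theorem II.1.** *For every $\Delta$ there is $\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$ and all sufficiently large $N$. Let $G$ be connected, with maximum degree at most $\Delta$ and a perfect matching. Then $G$ has a partition $\mathcal P$ into connected sets of at most $8\Delta$ vertices with this property: for every $\rho$-schedule starting from $\mathcal P$, there is a nonempty open set of positive edge weights for which the TGUH reaches $\mathcal P$ and then follows that schedule.*

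For an integer $r\ge1$, let $t_r(G)$ count the vertices whose ball of radius $r$ contains more than $24\Delta r$ vertices.

**Theorem II.2.** *Under the assumptions of Theorem II.1, there is a nonempty open set of positive edge weights for which*

$$L\ge H\ge c\,t_r(G),$$

*where $c>0$ depends only on $\Delta$ and $r$.*

We say that a sequence of graphs has *superlinear volume growth* if $t_r(G)=\Omega(N)$ for some fixed $r$. Examples are the lattices $\{1,\dots,m\}^d$ for fixed $d\ge2$, bounded-degree expanders, and regular graphs of fixed degree at least three and large girth. For these, given a perfect matching and $\rho\le\rho_0$, the largest depth over all weights is $\Theta(N)$.

## III. CONSEQUENCES FOR DENOISING GRAPH SIGNALS

We observe $f+\epsilon$, where $\epsilon$ has independent standard normal entries and $f$ changes value across at most $K$ edges. The risk is $R(\tilde f,f)=\|\tilde f-f\|^2/N$. The estimator $\hat f$ of [7] assigns to the wavelet of $(A,B)$ the threshold

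$$\lambda=\sqrt{2\log N}\,\frac{\sqrt a+\sqrt b}{\sqrt{a+b}}\le2\sqrt{\log N}.$$

It keeps an empirical coefficient if that coefficient, or one of its descendants, exceeds its threshold in absolute value. More generally, a *keep-or-kill* estimator keeps some empirical coefficients and sets the rest to zero. We allow its choice to depend on both the data and $f$.

**Theorem III.1.** *Consider networks of maximum degree at most $\Delta$ for which $H\to\infty$. Let $v$ lie in the supports of $H$ wavelets. With probability tending to one:*

*(a) for $f=6\sqrt{\log N}\,\mathbf 1_{\{v\}}$, we have $R(\hat f,f)\ge H/(3N)$;*

*(b) for $f=N\mathbf 1_{\{v\}}$, every keep-or-kill estimator has risk at least $H/(3N)$.*

Both signals have $K\le\Delta$. When $H=\Omega(N)$, the risk is thus bounded away from zero, whereas [7] asserts that it is $O(\log^2N/N)$. Part (b) shows that no change of thresholds can help.

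A change of candidates does help. Fix a spanning tree of $G$ and contract it as the algorithm proceeds. Call an edge of the current tree *safe* if one of its ends has tree degree at most two.

**Theorem III.2.** *Let $G$ have maximum degree at most $\Delta$, let $\rho\le1/(8\Delta)$, and allow only safe edges as candidates. Then, for all weights, every level meets its quota. Hence $L=O(\rho^{-1}\log N)$, and for $K\ge1$,*

$$R(\hat f,f)=O\!\left(\frac{K\log^2N}{\rho N}\right)$$

*with probability tending to one.*

## IV. EXAMPLES

Our proof gives $\rho_0=2^{-18}\Delta^{-5}$, far below the value $\rho=0.01$ used in [7]. Both examples below cover that value, as does Theorem III.2 for their degrees.

### A. An unweighted chain of bells

The simulations in [7] use a barbell made of two cliques on ten vertices. We take $n$ such cliques, the *bells*, and a path on $n$ vertices, the *spine*. The $i$-th spine vertex is joined to one vertex, the *port*, of the $i$-th bell. All weights equal one, $n$ is even, and $N=11n$.

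**Theorem IV.1.** *For $\rho\le0.02$ and large $n$, this network has $H\ge N/17$. Let $f$ be the indicator of the first half of the spine together with its bells, so that $K=1$. With probability tending to one, every keep-or-kill estimator has risk at least a positive absolute constant.*

### B. A weighted grid

**Theorem IV.2.** *For every $\rho\in(0,1)$ and all large $m$, the $2m\times(4m+3)$ grid has positive edge weights for which $H\ge N/9$.*

## V. DISCUSSION & FUTURE RESEARCH

The consistency of the network TGUH depends on the contracted graphs retaining large matchings. Bounded degree and tail-greediness do not ensure this, while the restriction in Theorem III.2 does.

We have not removed the perfect matching or the smallness of $\rho$ from Theorems II.1 and II.2. The weights in those theorems and in Theorem IV.2 are adversarial and span many orders of magnitude. The depth for unweighted grids and for unweighted sparse random graphs is left open.

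## VI. PROOFS

### A. Proof of Theorem II.1

*Proof.* Call the edges of the perfect matching *pairs*. A pair is *fresh* if its vertices are singleton clusters, and to *form* it is to merge them. A *move* brings two adjacent pairs $P,Q$ into one cluster, taking at most one step per level. We use four kinds. The number $\alpha$ is needed in Lemma VI.1.

| Move | Initial state | Steps | $\alpha$ |
|---|---|---|---|
| Join | $P\subseteq A$, $Q\subseteq B$ | (1) merge $A,B$ | $1$ |
| Attachment | $P$ fresh, $Q\subseteq B$ | (1) form $P$; (2) merge $P,B$ | $1+1/N$ |
| Seed | $P,Q$ fresh | (1) form both; (2) merge $P,Q$ | $9/10$ |
| Slow seed | $P,Q$ fresh | (1) form $P$; (2) add either vertex of $Q$; (3) add the other | $1$ |

A *plan* is a list of moves, executed as follows.

- At each level, the moves under way take their next steps in list order. Further moves then begin, also in list order.
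- Moves under way at the same level involve disjoint clusters.
- The level ends when the quota is reached or no candidate is available. This must not happen in the middle of a step.
- Slow seeds take their first two steps at levels 1 and 2.

By Lemma VI.1, the TGUH can be made to follow any plan. Once all clusters are unions of pairs, every merge is a join, so any $\rho$-schedule can be appended to the plan. It remains to reach such a partition with small clusters.

A minimal edge cover partitions the graph of pairs into stars, each with at least two pairs. Call these *cells*. A cell has fewer than $4\Delta$ vertices, and can be completed by one seed or slow seed followed by attachments. The graph of cells is connected, has at least $N/(4\Delta)$ nodes, and has degrees at most $4\Delta^2$. It therefore has a matching with at least $N/(32\Delta^3)$ edges, which we call *couples*. We will merge only within cells and couples, so clusters never exceed $8\Delta$ vertices.

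Let $k_1,k_2$ be the first two quotas. Choose $u\in\{0,1,2,3\}$ with $u\equiv2k_2-k_1\pmod4$. At level 1, begin $u$ slow seeds and $(k_1-u)/2$ seeds in distinct cells, proceeding couple by couple. They use $(k_1+u)/2$ merges at level 2. The rest of that quota is nonnegative and even, and we fill it with new seeds.

At each later level, continue the moves under way. Then, as far as the quota allows, begin seeds in unseeded cells, next attachments in cells with no move at this level, and finally joins of couples whose cells are complete. Stop after the level at which all cells become complete.

We check that the quota can always be filled. Each quota is at least $\rho N/(8\Delta)$, so there are at most $8\Delta/\rho$ levels.

Suppose first that an unseeded cell remains after the new seeds have begun. Then at most one merge is missing, and each earlier level began at most one attachment or join. Of the $\rho N/4-O(1)$ couples seeded at level 1, some couple has therefore been untouched since level 2. It offers an attachment or a join, which supplies the missing merge.

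Suppose next that all cells have been seeded and merges are still missing after the attachments. Then every incomplete cell takes part in a merge at this level. Hence at most $\lceil\rho N\rceil$ cells are incomplete, and this situation occurs at no more than $4\Delta$ levels. The number of couples that are needed for joins or contain an incomplete cell is at most

$$(4\Delta+1)\lceil\rho N\rceil+8\Delta/\rho<N/(32\Delta^3),$$

so enough joins are available. We take $\mathcal P$ to be the final partition. $\square$

**Lemma VI.1.** *For every plan there is a nonempty open set of positive edge weights for which the TGUH follows the plan.*

*Proof.* Write $x'$ for the partner of $x$, and $\Pi$ for the adjacency matrix of the matching. For a move whose pairs are joined by $k$ edges $xy$, with $x\in P$ and $y\in Q$, define

$$\Gamma(\psi)=\alpha\sum_{x\in P}\psi_x^2+(1-\alpha)\sum_{y\in Q}\psi_y^2-\frac1k\sum_{xy}\left(\psi_{x'}\psi_y+\psi_x\psi_{y'}\right).$$

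Then $\Gamma(\psi)=-\psi^\top\Pi Z\psi$, where the symmetric matrix $Z$ has weight $-\alpha$ on $P$, weight $\alpha-1$ on $Q$, and weight $1/k$ on each joining edge. Moreover, $\Gamma(\psi)=0$ whenever $\psi$ is constant on $P\cup Q$. Thus $\Gamma$ vanishes on all candidates once the move is finished.

Index the moves by their position $j$ in the list. With $A_G$ the unweighted adjacency matrix, set

$$W=\Pi+\delta\sum_j\eta^jZ_j+\delta^2A_G.$$

Since $\Pi$ is orthogonal,

$$\|W\psi\|^2=1-2\delta\sum_j\eta^j\Gamma_j(\psi)+O(\delta^2).$$

There are finitely many possible wavelets. Choosing first $\eta>0$ and then $\delta>0$ small, we make all edge weights positive, and ensure that a lexicographically larger vector $(\Gamma_1,\Gamma_2,\dots)$ means a strictly smaller cost. These conditions are open in the weights.

We claim that each prescribed merge strictly maximises its own $\Gamma$ among the available candidates, apart from the two permitted choices in a slow seed. A candidate avoiding $P$ has

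$$\Gamma=(1-\alpha)\sum_{y\in Q}\psi_y^2\le\max(0,1-\alpha).\tag{2}$$

The remaining comparisons follow, with $C$ denoting any cluster outside the move and $s=|C|$.

- *Join.* The prescribed value is $2/a$, while $(A,C)$ has value $(2/a)\,s/(a+s)$.
- *Forming $P$.* The prescribed value is $\alpha$, while $(\{x\},C)$ has value $\alpha s/(s+1)$. In an attachment, $(\{x\},B)$ has value at most $(\alpha b+1)/(b+1)<\alpha$. In either kind of seed, a linked candidate $(\{x\},\{y\})$ has value $\frac12+\frac i{2k}$, where $i$ counts the edges among $x'y$ and $xy'$. As $i\le2$ and $k\ge i+1$, this is at most $5/6<\alpha$.
- *Forming $Q$ in a seed, after $P$.* The prescribed value is $1/10$, while $(\{y\},C)$ has value $s/(10(s+1))$.
- *Second step of an attachment, or of a seed with $B=Q$.* The prescribed value is $\alpha+2(1-\alpha)/b\ge1$, while $(P,C)$ has value $\alpha s/(s+2)\le\alpha(1-2/N)<1$.
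- *Second step of a slow seed.* The prescribed value is $2/3$. At level 2 we have $s\le2$, so $(P,C)$ has value at most $1/2$.
- *Third step of a slow seed.* The prescribed value is $1/3$, while merging the three-vertex cluster with $C$ has value $s/(3(s+3))$.

This proves the claim. By (2), after a step no available candidate has $\Gamma>0$: either $\alpha\ge1$, or the move is a seed and $Q$ has also been used.

Now argue by induction along the run. When move $j$ is due, all available candidates have $\Gamma_i\le0$ for $i<j$. Its prescribed merge has $\Gamma_i=0$ for every $i<j$, because move $i$ either finished at an earlier level or involves other clusters. It also maximises $\Gamma_j$. It is therefore the cheapest available candidate, and the TGUH performs it. $\square$

### B. Proof of Theorem II.2

*Proof.* We may assume $t_r(G)>0$. By Theorem II.1, it suffices to construct a $\rho$-schedule of large height starting from $\mathcal P$. The graph $G'$ of clusters of $\mathcal P$ has degrees at most $D=8\Delta^2$.

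Suppose that every cluster within distance $r$ in $G'$ of the cluster containing $v$ has degree at most two. Then the ball of radius $r$ about $v$ has at most $8\Delta(2r+1)\le24\Delta r$ vertices. Consequently, $G'$ has $\Omega(t_r(G))$ nodes of degree at least three. Here and below, implied constants depend only on $\Delta$ and $r$.

Choose $\Omega(t_r(G))$ of these nodes at mutual distance at least three. Their stars are disjoint and extend to a spanning tree, which has at least as many leaves as chosen nodes. Among the leaves choose $\sigma=\Omega(t_r(G))$ that are pairwise nonadjacent in $G'$, and call them *reserved*. Deleting them leaves a tree $T$ with $h$ nodes and maximum degree at most $D$.

While $h\ge\max(2,16D\rho\sigma)$, we have $\rho(h+\sigma)\le h/(8D)$. By Lemma VI.2, the quota can then be filled with safe edges of $T$, and its degrees stay at most $D$. We do this until $h=1$ or $h<16D\rho\sigma$.

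If $h>1$, Lemma VI.3 contracts $T$ to one cluster while absorbing at most

$$32D^{3/2}\cdot16D\rho\sigma\le\sigma/2$$

reserved clusters. The inequality holds for $\rho\le2^{-18}\Delta^{-5}$. The cluster graph is now a star with at least $\sigma/2$ leaves. They join the centre one at a time, so $H\ge\sigma/2$. $\square$

**Lemma VI.2.** *In a tree with $h\ge2$ nodes and maximum degree at most $D$, every maximal matching of safe edges has at least $h/(8D)$ edges. Contracting any matching of safe edges keeps the degrees at most $D$.*

*Proof.* At least $h/2$ nodes have degree at most two, so at least $h/4$ edges are safe. Each chosen edge meets fewer than $2D$ edges, itself included. Contracting an edge whose ends have degrees $d\le D$ and $d'\le2$ gives a node of degree $d+d'-2\le D$. $\square$

**Lemma VI.3.** *Suppose that the reserved clusters are pairwise unlinked, and that the other $h$ clusters are spanned by a tree of maximum degree at most $D$. For any $\rho$, some $\rho$-schedule unites these $h$ clusters after absorbing at most $32D^{3/2}h$ reserved clusters.*

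*Proof.* Root the tree, and define the *mass* of a node as its initial number of descendants, itself included. At each level, go down from the root and match each unmatched node that has children to its child of least mass. This matches all internal nodes.

Extend the matching to a maximal one in the whole cluster graph. Each added edge joins two tree leaves, or a tree leaf and a reserved cluster. If the quota is exceeded, truncate the matching, giving priority to parent–child merges.

A parent–child merge inherits the place and mass of the parent. A leaf that absorbs a reserved cluster keeps its place and mass. When two leaves merge, the union takes the place and mass of one, and the other is deleted from the tree.

For a node of mass $\omega$ whose children have masses $\omega_1\le\dots\le\omega_k$, we maintain

$$\omega_1+\dots+\omega_k<\omega,\qquad \omega_1+\dots+\omega_{s-1}\le D\omega_s\quad(s\le k).\tag{3}$$

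These inequalities hold initially and survive the deletion of a child. A parent–child merge replaces $\omega_1$ by a list that satisfies (3) and has sum below $\omega_1$, so it also preserves them.

The second inequality in (3) passes to sublists. A node with $k\ge1$ leaf children therefore has total leaf-child mass at least $(1+1/D)^{k-1}\ge2^{(k-1)/D}$. By the first inequality, the total mass of all leaves is at most $h$.

Suppose that level $\ell$ starts with $h_\ell\ge2$ tree nodes, of which $i$ are internal and $p\le i$ have a leaf child. By concavity, the number of leaves is at most

$$p+Dp\log_2(h/p)\le Di\log_2(4h/i).$$

Since $3+\log_2x\le4x^{1/3}$ for $x\ge1$, it follows that $h_\ell\le4D\,i^{2/3}h^{1/3}$.

If any reserved cluster is absorbed at this level, then all parent–child merges are performed, and $i\le2(h_\ell-h_{\ell+1})$. The number absorbed is at most

$$h_\ell\le8D^{3/2}\,i\sqrt{h/h_\ell}\le32D^{3/2}\sqrt h\left(\sqrt{h_\ell}-\sqrt{h_{\ell+1}}\right).$$

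Summing over levels proves the lemma. $\square$

### C. Proof of Theorem III.1

*Proof.* The basis does not depend on the noise, so the noise coefficients $\xi_\psi$ are independent standard normal variables.

For (a), the first wavelet containing $v$ has $|\psi_v|\ge2^{-1/2}$. Its empirical coefficient exceeds $2\sqrt{\log N}$ in absolute value with probability tending to one. All $H$ wavelets containing $v$ are then kept, and each contributes $\xi_\psi^2$ to the squared error.

For (b), every wavelet containing $v$ has $|\psi_v|\ge1/N$. Whether kept or killed, it contributes at least $\min(1,\xi_\psi^2)$.

Since $\mathbb E\min(1,\xi_\psi^2)>1/3$, the law of large numbers gives both claims. $\square$

### D. Proof of Theorem III.2

*Proof.* Lemma VI.2 shows that each quota is met, which bounds $L$. The risk bound then follows by the argument of [7], which we recall.

By a union bound, with probability tending to one all $2N-1$ clusters satisfy $|\sum_{v\in A}\epsilon_v|\le\sqrt{2|A|\log N}$. Each noise coefficient is then at most its threshold in absolute value. Wavelets on whose support $f$ is constant are killed and cause no error. Supports at one level are disjoint and connected, so at most $KL$ other wavelets exist. Each has error at most $2\lambda$. Including the overall mean, $R(\hat f,f)\le(16KL+2)\log N/N$. $\square$

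### E. Proof of Theorem IV.1

*Proof.* Call a merge *mixed* if it joins a spine cluster to part or all of a bell. Until the first mixed merge, there are three kinds of candidate.

- *Within a bell.* The cost is $1+\psi_{\rm port}^2<2$.
- *Within the spine.* The cost is $1+\sum_{i=1}^n(\psi_{i-1}+\psi_{i+1})^2\le5$, where $\psi_0=\psi_{n+1}=0$. If the candidate avoids both ends of the spine, this equals $3+2\sum_i\psi_{i-1}\psi_{i+1}$. At most $\min(2,a+b-2)$ products are negative, each equal to $-1/(a+b)$, so the cost is at least 2.
- *Mixed,* with $a$ spine vertices and $b$ bell vertices. The nine non-port rows of the bell contribute $(7b^2+3b-1)\,a/(b(a+b))$. This exceeds 5 unless $a=b=1$, in which case the full cost is at least 6.

We first show that all bells are complete before any mixed merge. Until then, call a level *rich* if it performs a merge of cost at least 2. At a rich level, the clusters within each bell are maximally matched. Four rich levels therefore complete all bells.

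Suppose that a rich level starts with $M$ clusters, of which $u$ lie in incomplete bells. Then $u/3<\rho M$ and $M\le2n+u$, so $M\le2.2n$. The level thus makes at most $0.044n+1$ spine merges. Any other level makes at most two. While the spine has more than $n/2$ clusters, those other levels meet their quotas, so there are at most $11/\rho$ of them. Hence the spine retains at least $0.8n$ clusters through the first four rich levels.

Let $h$ be the number of spine clusters at the start of the level containing the first mixed merge. That merge is preceded by a maximal matching of the spine, so $(h-1)/3<\rho M$. This gives $h<0.14n$, so the bells are already complete. Then $M=n+h$, and therefore $h\le n/15$ for large $n$.

From now on, each cluster is either a whole bell or a *hub*, consisting of a spine interval and some of its bells. A hub $A$ with $m$ spine vertices and $j\le m$ bells satisfies

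$$\|W\mathbf 1_A\|^2\le(4m+5j)+(m-j)+829j.$$

The three terms come from the spine rows, the ports of unabsorbed bells, and the absorbed bells. Thus $q_A\le838/11<76.2$, and $q_A\le5$ if $j=0$.

An adjacent bell $B$ has $q_B=81.1$ and $\langle W\mathbf 1_A,W\mathbf 1_B\rangle\le11$. By (1), if $a\ge5$ then the cost of $(A,B)$ exceeds

$$\tau=\frac{10q_A+76.2\,a}{a+10}.$$

Merging $A$ with an adjacent hub $A'$ costs at most $\tau$. For $|A'|\ge10$ this follows directly from (1). Otherwise $A'$ contains no bell, and the cost is at most $\max(q_A,5)\le\tau$. So a hub with at least five vertices absorbs a bell only if its neighbouring hubs have already been merged at that level.

Consider the levels that start with at least two hubs. They contain fewer than $h$ hub–hub merges. They also contain at most $h$ absorptions by hubs with fewer than five vertices, since each reduces the number of hubs without a bell.

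Every other absorption occurs next to a merge of one of these two kinds, because two adjacent hubs with at least five vertices cannot both absorb bells at the same level. Each such merge has at most two neighbouring hubs. Therefore at most $5h\le n/3$ bells are absorbed before the spine is united. The remaining bells join one at a time, so $H\ge2n/3\ge N/17$.

In each of these last merges, the hub has between $n/2$ and $11n/2$ vertices on each side of the jump. Its mean of $f$ lies in $[1/12,11/12]$, while $f$ is identically 0 or 1 on the bell. For large $n$, the true coefficient thus has absolute value at least $1/4$. It contributes at least $\min(1/16,\xi_\psi^2)$ to any keep-or-kill error, and the law of large numbers completes the proof. $\square$

### F. Proof of Theorem IV.2

*Proof.* Divide the grid into bands of two rows, traversed alternately rightwards and leftwards. In each lower row, set aside the last vertex and divide the others into $2m+1$ consecutive pairs. Call the odd-numbered pairs *dominoes*.

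A path runs along each upper row, detours through the even-numbered pairs, and descends through the last vertex. This path $v_1,\dots,v_n$ covers everything except the $m(m+1)\ge N/8$ dominoes. The dominoes are pairwise nonadjacent, and each path vertex is adjacent to at most two. Let $v_{n+1}$ be the domino vertex adjacent to $v_n$.

Give $v_iv_{i+1}$ weight $\Lambda^i$ for $i\le n$, each domino weight $\Lambda^N$, and all other edges weight one. Take $\Lambda$ large in terms of $N$. A candidate supported on the path, with last vertex $v_p$, has cost of order $\Lambda^{2p}$. For any candidate,

$$\lim_{\Lambda\to\infty}\Lambda^{-2N}\|W\psi\|^2=\frac{b\phi_A+a\phi_B}{a+b},\tag{4}$$

where $\phi_A$ is the fraction of the vertices of $A$ that lie in dominoes.

Call a cluster a *hub* if it meets the path, and *clean* if it lies within the path. Clean candidates are scanned first, in order of their last vertices. By induction, the clean clusters are intervals covering an initial segment of the path, and each level pairs them off from the left until the quota is reached. Only the last one can merge with a cluster that is not clean.

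So at most one new non-clean hub appears per level, and after $O(\log N)$ levels at most one clean cluster remains. At that time there are $O(\log N)$ hubs.

Every hub is connected, and hence has $\phi_A\le4/5$. The limit (4) is therefore at most $4/5$ for two hubs. It equals 1 within a domino, and is at least $9/11$ when a hub with nine or more vertices absorbs part or all of a domino. While two hubs remain, the first merge of each level must thus join two hubs or enlarge a hub with at most eight vertices.

After $O(\log N)$ further levels a single hub remains, and it meets only $O(\log^2N)$ dominoes. Each of the others requires a separate merge with it. Hence $H\ge N/8-O(\log^2N)\ge N/9$. $\square$
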